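# On the Optimality of Myopic Bayesian Adaptive Testing up to a Constant Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal adaptive test solves a dynamic program. In practice it is replaced by a myopic rule, which minimizes the expected posterior variance after the next response. We prove that under the Rasch model this replacement costs at most a fixed number of items. There is an absolute constant $D$ such that, for every log-concave prior and every length $J$, the myopic test with $J+D$ items has mean squared error no larger than the optimal test with $J$ items. The proof determines the length that either test needs, up to a bounded number of items. For a normal prior with standard deviation $\sigma\ge1$, a root mean squared error $\varepsilon<1$ takes $4/\varepsilon^2+2\ln(1/\varepsilon)+\log_2\sigma+O(1)$ items. We also show that three standard information-based rules have no such guarantee, and that it fails for general priors.

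## 1 Introduction

Computerized adaptive testing (CAT) aims to measure an ability accurately with few items. The classical method assigns the item with the largest Fisher information at the current estimate (Lord, 1980), and it is efficient as the test length tends to infinity (Chang & Ying, 2009). Bayesian methods are mainly motivated by short tests and by the opening items of long tests, which such limit theorems do not cover.

Yang, Wei, and Chen (2024) cast item selection under the Rasch model as the minimization of the Bayes risk of the final ability estimate. Finding the resulting dynamic problem impractical, they proposed to minimize the risk one item ahead. They studied consistency, and their simulations suggest an advantage in short tests. This leaves open how much is lost by solving the one-step problem in place of the dynamic one.

We answer this question for squared error loss. Theorem 2 states that the myopic rule catches up with the optimal test after at most $D$ further items. The same $D$ works for every test length and every log-concave prior, whether diffuse or concentrated, skewed or truncated. The optimal test is tailored to its length, while the myopic rule does not use the length at all.

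The result follows from Theorem 1, which evaluates both risks. Up to a bounded number of items, either test is as accurate as a single normal observation, to which each item contributes precision $1/4$ after two deductions. About $\log_2\sigma$ items are spent locating the test-taker, and about $\ln J$ more are lost because the ability is never known exactly. No rule avoids either deduction, and the myopic rule loses only a bounded number of items beyond them.

The choice of criterion matters. Theorem 3 shows that with a diffuse normal prior, maximizing mutual information can double the test length, and maximizing Fisher information can increase it exponentially.

### 1.1 Literature Review

Under squared error loss, the rule of Yang et al. (2024) is the minimum expected posterior variance criterion of Owen (1975) and van der Linden (1998). It is also used in psychophysics (King-Smith et al., 1994). Numerical work has found little benefit in looking further ahead (Zhu & Gu, 2020).

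The available optimality theory is mostly of first order. Paninski (2005) and Kujala (2016) treat greedy maximization of mutual information. Chang and Ying (2009), Li and Zhao (2024), and Lee and Li (2026) treat Fisher information criteria, and Mittal et al. (2025, revised version) treat one-step variance minimization. These results fix the problem and let $J\to\infty$, so they allow a loss of $o(J)$ items that depends on the problem. The closest setting is that of Kipnis and Duchi (2017). They study a one-step threshold scheme with a log-concave prior and normal noise, prove a van Trees lower bound, and conjecture that their scheme attains it to first order.

Finite-sample results concern other problems. Greedy search is exactly optimal for entropy loss when the noise does not depend on the distance to the target (Jedynak et al., 2012). Mussmann (2026) bounds the risk ratio of myopic design in linear regression, and Zhang and Luo (2025) give rates for noiseless greedy splitting. We know of no earlier additive bound on test length for myopic item selection.

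Several of our tools are borrowed. Counting extra observations is the deficiency of Hodges and Lehmann (1970). A logarithmic cost of adaptation appears in Lai and Robbins (1979). We use Lindeberg's replacement method, the midpoint condition of Lloyd (1982), and a weighted van Trees inequality in the manner of Bobrovsky et al. (1987).

Section 2 describes the model and Section 3 the decision problem. Section 4 contains the main results, and Section 5 treats other rules and priors. Section 6 concludes. The Appendix proves Theorem 1.

## 2 Model and existing adaptive methods

### 2.1 Model Setup

Let $G(u)=1/(1+e^{-u})$. The ability $\theta$ has prior $\pi$ with variance $\sigma^2\in(0,\infty)$. Let $\mathcal F_j$ be generated by the first $j$ responses $X_1,\dots,X_j\in\{0,1\}$. A rule chooses an $\mathcal F_j$-measurable difficulty $B_{j+1}$, and
$$P(X_{j+1}=1\mid\theta,\mathcal F_j)=G(\theta-B_{j+1}).$$
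Randomized rules reduce to this case by conditioning on the randomization. We write $L_j$ for the likelihood of the first $j$ responses, $\pi_j\propto\pi L_j$ for the posterior, and $m_j,v_j$ for its mean and variance.

### 2.2 Information-based item selection methods

An item of difficulty $b$ has Fisher information $G'(\theta-b)\le1/4$. We consider three standard methods.

- The *maximum information* method sets $B_{j+1}$ equal to the current estimate. We use the posterior mode, which exists even when all responses agree.
- The *posterior-weighted information* method maximizes $\int G'(\theta-b)\pi_j(\theta)\,d\theta$ (van der Linden, 1998).
- The *mutual information* method maximizes the mutual information between $\theta$ and $X_{j+1}$ under $\pi_j$.

## 3 The optimal and the myopic solution of the decision problem

Under squared error loss the best estimator is $m_J$, and the Bayes risk of a rule is $Ev_J$. This is nonincreasing in $J$. Let $R^{opt}_J$ be its infimum over all rules, which is the value of the dynamic program.

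If $\theta$ has distribution $\rho$, an item of difficulty $b$ lowers the expected variance by
$$\Gamma(\rho,b)=\frac{\operatorname{Cov}_\rho(\theta,G(\theta-b))^2}{p(1-p)},\qquad p=E_\rho G(\theta-b).\tag{1}$$
This function is continuous in $b$. By Cauchy–Schwarz and dominated convergence it vanishes at $\pm\infty$, so it has a maximizer. The *myopic rule* chooses
$$B_{j+1}\in\arg\max_b\Gamma(\pi_j,b),$$
with ties broken arbitrarily. Its risk is denoted by $R^{my}_J$.

## 4 Optimality of the Myopic Rule under Adaptive Testing

We make two assumptions.

**Assumption 1.** The prior has a log-concave density on $\mathbb R$.

**Assumption 2.** An item of any real difficulty is available at every step.

Assumption 1 covers normal, logistic, uniform and truncated normal priors, and every prior in Assumption 3 of Yang et al. (2024). Assumption 2 is the idealized item bank of Chang and Ying (2009). We use the following notation.

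- The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. **None depends on the prior or the test length.**
- $Y_t=t\theta+W_t$, where $W$ is an independent standard Brownian motion. Thus $Y_t/t$ is a normal observation of $\theta$ with precision $t$.
- $F_\rho(t)=E\operatorname{Var}(\theta\mid Y_t)$ when $\theta\sim\rho$, and $F=F_\pi$. For a normal prior, $1/F(t)=t+\sigma^{-2}$.
- $k=\max(0,\lceil\log_2\sigma\rceil)$, $N=\max(1,\sigma^{-2})$, and $t_n=\frac14\{n-\ln(1+n/N)\}$.

Lemma 1 in the Appendix shows that
$$F(t)\asymp\frac1{t+\sigma^{-2}},\qquad 1\le(1/F)'(t)\le C.\tag{2}$$
An error of $O(1)$ in the reciprocal risk is therefore worth a bounded number of items.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For $0\le J\le k$,*
$$c\,\sigma^24^{-J}\le R^{opt}_J\le R^{my}_J\le C\sigma^24^{-J}.$$

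*(ii) For every integer $n\ge0$,*
$$\frac1{F(t_n)}-C\le\frac1{R^{my}_{k+n}}\le\frac1{R^{opt}_{k+n}}\le\frac1{F(t_n)}+C.$$

*Proof.* See the Appendix. ∎

The theorem determines the length needed for a prescribed accuracy. Put $\psi(x)=\log_2x$ for $x\ge1$ and $\psi(x)=2\ln x$ for $x\le1$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $0<\varepsilon<\sigma$, and define $t(\varepsilon)$ by $F(t(\varepsilon))=\varepsilon^2$. For both the optimal and the myopic test, the least $J$ with risk at most $\varepsilon^2$ is*
$$4\,t(\varepsilon)+\psi(\sigma)-\psi(\varepsilon)+O(1).$$

*Proof.* If $\varepsilon\ge1$, then $t(\varepsilon)\le1$, and the claimed length is $\log_2(\sigma/\varepsilon)+O(1)$. This follows from (i) and the fact that, by (ii), the risk is at most $1$ after $k+C$ items.

If $\varepsilon<1$, the length is at least $k-C$ by (i). By (ii) and (2), $k+n$ items suffice when $t_n\ge t(\varepsilon)+C$ and do not suffice when $t_n<t(\varepsilon)-C$. The length is therefore $k+4t(\varepsilon)+\ln(1+t(\varepsilon)/N)+O(1)$. Finally, $N+t(\varepsilon)\asymp\varepsilon^{-2}$ and $k-\ln N=\psi(\sigma)+O(1)$. ∎

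We can now state the main result.

**Theorem 2.** *There is an absolute constant $D$ such that, under Assumptions 1 and 2,*
$$R^{my}_{J+D}\le R^{opt}_J\qquad\text{for all }J\ge0.$$

*Proof.* We have $t_{n+D_1}-t_n\ge\{D_1-\ln(1+D_1)\}/4$. Choose $D_1$ so that this exceeds twice the constant in Theorem 1(ii). Since $(1/F)'\ge1$, we obtain $R^{my}_{J+D_1}\le R^{opt}_J$ for all $J\ge k$.

Now let $J<k$, and choose $D_2$ with $4^{D_2}\ge C/c$ for the constants in Theorem 1(i). If $J+D_2\le k$, then $R^{my}_{J+D_2}\le R^{opt}_J$. Otherwise
$$R^{my}_{J+D_1+D_2}\le R^{my}_{k+D_1}\le R^{opt}_k\le R^{opt}_J.$$
Take $D=D_1+D_2$. ∎

## 5 Comparison with other methods and priors

Theorem 2 fails for each method of Section 2.2, even when the prior is normal.

**Theorem 3.** *Let the prior be normal with mean $0$ and sufficiently large variance $\sigma^2$. To reach risk $1$, the myopic rule needs $\log_2\sigma+O(1)$ items, whereas*

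*(a) the maximum information and posterior-weighted information methods need at least $c\,\sigma/\ln\sigma$ items;*

*(b) the mutual information method needs at least $2\log_2\sigma-\log_2\ln\sigma-C$ items.*

*Proof.* The first claim is Corollary 1. For the others, follow the history in which every response is correct. Let $b_1,b_2,\dots$ be its difficulties and $P_j=\int L_j\pi$ its probability.

Since $L_j$ is increasing, $\pi_j(\theta)$ is at most the prior hazard rate, which is at most $(1+\max(\theta,0)/\sigma)/\sigma$. Also $\pi_j\le\pi/P_j$. Any density $\rho$ has variance at least $1/(12\|\rho\|_\infty^2)$. Hence
$$\|\pi_j\|_\infty\le\frac{1+\sqrt{2\ln(1/P_j)}}{\sigma},\qquad Ev_j\ge\frac{P_j}{12\|\pi_j\|_\infty^2}.\tag{3}$$

(a) Let $\beta_j=\max(0,b_1,\dots,b_j)$ and $b=\beta_j+8\ln\sigma$, and suppose $j,b\le\sigma$. The function $g=(\ln\pi_j)'$ is decreasing, and
$$g(\theta)\le-\theta/\sigma^2+je^{-(\theta-\beta_j)/2}.$$
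Thus $g(b)<0$, and the mode is below $b$.

The posterior-weighted criterion is log-concave, being a convolution of log-concave functions. Its derivative at $b$ has the sign of $E_\gamma[gL_j]$, where $\gamma\propto G'(\theta-b)\pi(\theta)$. By Chebyshev's association inequality, $E_\gamma[gL_j]\le E_\gamma g\,E_\gamma L_j$. Since $\gamma(\theta)\le Ce^{-|\theta-b|}$, we have $E_\gamma g\le-(b-C)/\sigma^2+C\sigma^{-3}<0$. So this criterion is also maximized below $b$.

For both methods, the first $J=\lfloor\sigma/(8\ln\sigma)\rfloor$ difficulties are therefore at most $\sigma$. Then $L_J\ge1/2$ on $[2\sigma,\infty)$, so $P_J\ge c$, and (3) gives $Ev_J\ge c\sigma^2$.

(b) The mutual information is $h_2(p)-E_{\pi_j}h_2(G(\theta-b))$, where $h_2$ is the binary entropy. The second term lies in $[0,C\|\pi_j\|_\infty]$. Comparison with the item having $p=1/2$ shows that the selected item has $|p-1/2|\le C\|\pi_j\|_\infty^{1/2}$. By induction and (3), $2^{-j-1}\le P_j$ and $\|\pi_j\|_\infty\le C\sqrt{\ln\sigma}/\sigma$ for $j\le2\log_2\sigma$. For these $j$, $Ev_j\ge c\sigma^22^{-j}/\ln\sigma$. ∎

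Some restriction on the prior is also necessary.

**Theorem 4.** *For every integer $r\ge2$ there is a finitely supported prior with $R^{my}_{2^r-2}>R^{opt}_r$.*

*Proof.* Put mass proportional to $\beta^{-i}$ at $A\beta^i$, for $1\le i\le2^r$. Condition on the lowest $l\ge2$ atoms. A noiseless split just above atom $i<l$ has gain $A^2\beta^{i+2}(l-i)^2(1+o(1))$ as $\beta\to\infty$. Fix $\beta$ so large that, for every $l$, isolating the top atom is the unique best split.

The gain (1) is convex in the vector of success probabilities at the atoms, and jointly continuous in that vector and the weights. Every increasing vector is a mixture of step vectors. So the top-atom split is the unique maximizer among increasing vectors, and Rasch items approximate it as $A\to\infty$.

By induction, as $A\to\infty$, each wrong response of the myopic test removes exactly one atom. After $2^r-2$ wrong responses two atoms remain, so $\liminf A^{-2}R^{my}_{2^r-2}>0$. Bisection of the atoms gives $A^{-2}R^{opt}_r\to0$. ∎

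## 6 Concluding Remarks

Under the Rasch model with a log-concave prior, exact planning can shorten the myopic test by only a bounded number of items. This supports the proposal of Yang et al. (2024) to tie item selection to the loss of the final estimator. The three information criteria of Section 2.2 do not share the guarantee.

We have not computed $D$, and the value implied by the proof would be large. The results concern Bayes risk under squared error, fixed-length tests and an unrestricted item bank. The best value of $D$, other losses and finite banks are left open.

## Appendix A: Proofs

We replace items one at a time by normal observations and track the change in risk. Section A.3 does this for an arbitrary rule. The myopic rule is treated in Section A.4 while the posterior is diffuse, and in Section A.5 once it is concentrated.

### A.1 Preliminaries

Let $T(u)=2G(u)-1=\tanh(u/2)$, so that $G'=(1-T^2)/4$. Write $T_j=T(\theta-B_j)$.

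Let $\rho$ be a log-concave density with mean $m$, variance $v=s^2$ and central moments $\mu_3,\mu_4$. Facts (L1)–(L3) are standard (Bobkov, 1996; Lovász & Vempala, 2007; Saumard & Wellner, 2014).

**(L1)** We have $1/(\sqrt{12}\,s)\le\|\rho\|_\infty\le1/s$ and $\rho(\theta)\le(C/s)e^{-c|\theta-m|/s}$. Hence $s\le4E|\theta-b|$ and $E|\theta-b|^q\le C_q\{E(\theta-b)^2\}^{q/2}$ for all $b$. The differential entropy is $\ln s+O(1)$.

**(L2)** The value of $\rho$ at its $y$-quantile is concave in $y$. Hence, if $b$ lies between the $\alpha$ and $1-\alpha$ quantiles, then $\rho(b)\ge\alpha\|\rho\|_\infty$, and the one-sided derivatives of $\ln\rho$ at $b$ are at most $1/(\alpha s)$ in absolute value.

**(L3)** The survival function is log-concave, and $E[\theta-b\mid\theta>b]$ is nonincreasing in $b$.

**(L4)** If $\rho$ is a log-concave function times $e^{-U}$ with $U''>0$, then $v\le E_\rho[1/U'']$ (Brascamp & Lieb, 1976).

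**(L5)** Every unimodal distribution with a finite fourth moment satisfies $v\mu_4\ge\mu_3^2+\frac{189}{125}v^3$ (Klaassen et al., 2000).

Let $\kappa_r$ be the $r$th central moment of $\theta\sim\rho$ given $Y_t$. Guo et al. (2011) show that
$$F_\rho'=-E\kappa_2^2,\quad F_\rho''=E[2\kappa_2^3-\kappa_3^2],\quad F_\rho'''=E[6\kappa_4\kappa_2^2-\kappa_4^2+12\kappa_3^2\kappa_2-15\kappa_2^4].$$
Jensen's inequality and (L1) bound these by $Cv^2$, $Cv^3$ and $Cv^4$ in absolute value. For $0\le h\le1$ we thus have the two expansions
$$v-F_\rho(h)=hv^2+O(v^3),\qquad v-F_\rho(h)=hv^2-\tfrac{h^2}2(2v^3-\mu_3^2)+O(v^4).\tag{4}$$

Fix a rule, which does not observe $Y$. Let $\rho_{j,t}$ be the posterior given $(\mathcal F_j,Y_t)$, let $V_{j,t}$ be its variance, and put $M(j,t)=EV_{j,t}$. Then $M(J,0)$ is the risk of the rule and $M(0,t)=F(t)$. Each $\rho_{j,t}$ is log-concave, and by (L4),
$$V_{j,t}\le E\Big[\Big(t+\sum_{i\le j}G'(\theta-B_i)\Big)^{-1}\Bigm|\mathcal F_j,Y_t\Big]\le\frac1t.\tag{5}$$
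Conditioning on $(\mathcal F_j,Y_t)$ gives the replacement identity
$$M(j+1,t)-M(j,t+h)=E\big[V_{j,t}-F_{\rho_{j,t}}(h)-\Gamma(\rho_{j,t},B_{j+1})\big].\tag{6}$$

**Lemma 1.** *For any rule, let $H_j=\sum_{i\le j}EG'(\theta-B_i)$. Then $H_{k+i}\le2+i/4$ for $i\ge0$, and for every positive $u\ge t+H_j$,*
$$M(j,t)\ge\frac1u\Big(1-\frac6{\sigma\sqrt u}\Big).\tag{7}$$
*Moreover, (2) holds and $R^{opt}_{k+n}\ge c/(n+N)$.*

*Proof.* The difficulty $B_i$ takes at most $2^{i-1}$ values, $\int G'=1$, and $\pi\le1/\sigma$. Hence $EG'(\theta-B_i)\le2^{i-1}/\sigma$ and $H_k\le2$. Each later item adds at most $1/4$.

For (7), put $a=1/(\sigma\sqrt u)$ and assume $a<1/6$. Let $\Pi$ be the prior distribution function, and define
$$\omega(y)=\min\{\pi(\Pi^{-1}(y)),\ \sqrt u\,y,\ \sqrt u\,(1-y)\},\qquad g=\omega\circ\Pi.$$
By (L2), $\omega$ is concave. It vanishes at $0$ and $1$, is $\sqrt u$-Lipschitz, and is at most $1/\sigma$. Therefore $\int_0^1\omega'^2\le2\sqrt u/\sigma=2au$. Also $0\le g\le\pi$, with $g=\pi$ where $a\le\Pi\le1-a$, so $\int g\ge1-2a$.

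The score of the data is $S=\sum_{i\le j}\{X_i-G(\theta-B_i)\}+Y_t-t\theta$. It satisfies $E[S\mid\theta]=0$ and $ES^2=t+H_j\le u$. If $\hat\theta$ is the posterior mean, integration by parts in $\theta$ gives
$$\int g=E\big[(\hat\theta-\theta)\{\omega'(\Pi(\theta))+S\,g(\theta)/\pi(\theta)\}\big].$$
By Cauchy–Schwarz, $(1-2a)^2\le M(j,t)\,u(1+2a)$, which implies (7).

Taking $u=t+H_j+144/\sigma^2$ gives the lower bounds on $F$ and $R^{opt}_{k+n}$. Finally,
$$F^2\le EV_{0,t}^2=-F'\le\min(t^{-2},C\sigma^4)\le CF^2.$$
So $1\le(1/F)'\le C$, and $F(0)=\sigma^2$ completes (2). ∎

### A.2 The value of one item

**Lemma 2.** *There are absolute constants $v_*,\alpha\in(0,1)$ such that the following holds for every log-concave $\rho$ and every $b$. Write $d=b-m$ and $\ell=E_\rho T(\theta-b)^2$.*

*(a) $\Gamma(\rho,b)=v^2(1-\ell)/4+O(v^3+v^{5/2}\sqrt\ell)$.*

*(b) If $v\le v_*$, then $\Gamma(\rho,b)\le Cv^2(1-\ell)$ and $\Gamma(\rho,b)\le v-F_\rho(1/4)$.*

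*(c) If $b$ maximizes $\Gamma(\rho,\cdot)$, then*
$$\Gamma(\rho,b)\ge c\min(v,v^2),\quad 2\alpha\le p\le1-2\alpha,\quad|d|\le Cs,\quad|d-\mu_3/v|\le Cv.$$

*Proof.* Put $x=\theta-m$, and first let $v$ be small. We have $G''=-TG'$, $|G'''|\le G'$, and $G'(u+x)\le e^{|x|}G'(u)$. Hence
$$G(x-d)=G(-d)+G'(d)\{x+T(d)x^2/2+O(|x|^3e^{|x|})\}.$$
By (L1), uniformly in $d$, the covariance in (1) is $G'(d)\{v+T(d)\mu_3/2+O(v^2)\}$, and $p(1-p)=G'(d)(1+O(v))$. Thus
$$\Gamma=v^2G'(d)\{1+O(v+s|T(d)|)\}.\tag{8}$$
Expanding $G'$ in the same way gives $1-\ell=4G'(d)(1+O(v))$, so $T(d)^2=\ell+O(v)$. This proves (a) and the first part of (b) for small $v$.

Comparing (8) with its value at $d=0$ shows that a maximizer has $T(d)^2\le C(v+s|T(d)|)$, and so $|d|\le Cs$. Enlarge this range to include $d=\mu_3/v$. Within it, the expansion $T(u)=u/2-u^3/24+O(|u|^5)$ gives
$$\operatorname{Cov}(\theta,T)=\frac v2-\frac{\mu_4-3d\mu_3+3d^2v}{24}+O(v^3),\qquad(ET)^2=\frac{d^2}4+O(v^2),$$
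where $T=T(\theta-b)$. Since $\Gamma=\operatorname{Cov}(\theta,T)^2/\{1-(ET)^2\}$,
$$\Gamma=\frac{v^2}4-\frac{v\mu_4}{24}+\frac{\mu_3^2}{16}-\frac{v^2}{16}\Big(d-\frac{\mu_3}v\Big)^2+O(v^4).$$
This proves (c) for small $v$. By (4) and (L5),
$$v-F_\rho(\tfrac14)-\max_b\Gamma\ge\frac{v\mu_4}{24}-\frac{v^3}{16}-\frac{\mu_3^2}{32}-Cv^4\ge\frac{v^3}{2000}-Cv^4.$$
Fixing $v_*$ small enough completes (b).

Now let $v>v_*$. Part (a) is immediate from $\Gamma\le v$. Since $P(|x|\ge s/4)\ge1/2$, we have $\Gamma(\rho,m)\ge\{E[xT(x)]\}^2\ge cv$. Hölder's inequality bounds the covariance in (1) by $Cs\min(p,1-p)^{3/4}$, so $\Gamma\le Cv\min(p,1-p)^{1/2}$. A maximizer therefore has $\min(p,1-p)\ge c$. By Chebyshev's inequality, $\min(p,1-p)\le G(-|d|/2)+4v/d^2$, so $|d|\le C(1+s)\le Cs$. Finally, $|d-\mu_3/v|\le Cs\le Cv$. ∎

Write $V=V_{j,t}$ and $\ell=E[T_{j+1}^2\mid\mathcal F_j,Y_t]$. Combining (4), (6) and Lemma 2(a) gives, for $0\le h\le1$,
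$$M(j+1,t)-M(j,t+h)=\tfrac14E\big[V^2(4h-1+\ell)\big]+O\big(E[V^3+V^{5/2}\sqrt\ell]\big).\tag{9}$$

### A.3 A lower bound for every rule

**Lemma 3.** *For all $n\ge0$, $1/R^{opt}_{k+n}\le1/F(t_n)+C$.*

*Proof.* Fix any rule. For integers $0\le i<n$, put $h_i=(1-1/i)/4$ if $N\le i<n/2$, and $h_i=1/4$ otherwise. Let $u_i=1/v_*+\sum_{l=i}^{n-1}h_l$, so that $u_0=t_n+O(1)$. We bound
$$\Delta_i=M(k+i+1,u_{i+1})-M(k+i,u_i)$$
from below. When $h_i=1/4$, we have $\Delta_i\ge0$ by (5), (6) and Lemma 2(b).

Suppose $N\le i<n/2$. Put $j=k+i$ and $t=u_{i+1}\ge cn$. Define
$$w=tV_{j,t}\le1,\qquad\delta=\max\{(i/n)^{1/6},(N/i)^{1/2}\}\le1,\qquad a=\frac1{\delta^2i}\le1.$$
In (9), use $CV^{5/2}\sqrt\ell\le\delta V^2\ell/4+C^2V^3/\delta$. This gives
$$\Delta_i\ge\frac1{4t^2}\Big\{(1-\delta)E[w^2T_{j+1}^2]-\frac1i\Big\}-\frac C{\delta n^3}.\tag{10}$$

We first bound $E\min(T_{j+1}^2,a)$. For every real $x$, with $y=x^2/4$, we have $\min(T(x)^2,a)\ge y-y^2/a$. Let $f=F_{\pi_j}(\delta i)\le\min\{v_j,1/(\delta i)\}$. Choose an $\mathcal F_j$-measurable $\lambda\in(0,1]$ such that $x=\lambda(\theta-B_{j+1})$ has $E[x^2\mid\mathcal F_j]=f$. Then $T_{j+1}^2\ge T(x)^2$, and (L1) gives
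$$E[\min(T_{j+1}^2,a)\mid\mathcal F_j]\ge f/4-Cf^2/a\ge(1-C\delta)f/4.$$
By (7) with $u=\delta i+2+i/4$, we have $Ef=M(j,\delta i)\ge4(1-C\delta)/i$. Hence
$$E\min(T_{j+1}^2,a)\ge(1-C\delta)/i,$$
a bound that is trivial when $C\delta\ge1$.

Next, (7) with $u=t+2+i/4$ gives $E(1-w)\le C(i/n+\sqrt{N/n})\le C\delta^3$. Therefore
$$E[w^2T_{j+1}^2]\ge E\min(T_{j+1}^2,a)-2aE(1-w)\ge(1-C\delta)/i.$$
Since $\delta^2\ge i/n$, (10) becomes $\Delta_i\ge-C\delta/(in^2)$. The sum of $\delta/i$ over $N\le i<n/2$ is bounded, and this range is empty unless $n>2N$. It follows that
$$M(k+n,0)\ge M(k+n,u_n)\ge M(k,u_0)-C/(n+N)^2.$$

It remains to remove the first $k$ items. If $k\ge1$, then $N=1$ and $u_0\ge c(n+1)$. By (5) and Lemma 2(b),
$$F(u_0)-M(k,u_0)\le Cu_0^{-2}H_k\le C/(n+N)^2.$$
Thus $R^{opt}_{k+n}\ge F(u_0)-C/(n+N)^2$. Both $R^{opt}_{k+n}$ and $F(u_0)$ are at least $c/(n+N)$ by Lemma 1. Taking reciprocals and using (2) finishes the proof. ∎

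### A.4 The myopic rule under a diffuse prior

The next lemma requires the exact rate $4^{-J}$, since any slower rate would cost a multiple of $\log\sigma$ items. A single myopic item need not divide the risk by four. We show that the total shortfall is bounded.

**Lemma 4.** *For all $J\ge0$, $R^{my}_J\le C(\sigma^24^{-J}+1)$.*

*Proof.* Let $K$ be a large absolute constant. The constants in Steps 1–3 do not depend on $K$. We may assume $\sigma\ge K$.

Put $I_0=\mathbb R$. Let $I_{j+1}$ be the part of $I_j$ above $B_{j+1}$ if $X_{j+1}=1$, and the part below it otherwise. Let $\bar\pi_j$ be the prior conditioned on $I_j$, with mean $\bar m_j$ and standard deviation $s_j$. Stop this construction at the first index $\nu$ with $s_\nu<K$.

*Step 1: comparison with noiseless search.* We prove two statements along each history.

**(A)** For $j\le\nu$, the history has probability at most $2\pi(I_j)$, and
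$$\int\{1+(\theta-\bar m_j)^2/s_j^2\}\,|\pi_j-\bar\pi_j|\,d\theta\le C/s_j.$$

**(B)** For $j<\nu$, the difficulty $b=B_{j+1}$ lies between the $\alpha$ and $1-\alpha$ quantiles of $\bar\pi_j$. The means $m^-,m^+$ of $\bar\pi_j$ conditioned below and above $b$ satisfy $|m^-+m^+-2b|\le C$.

Assume (B) at all steps $i<j$. By (L1), $s_{i+1}\asymp s_i$, so $s_j\ge cK$. Also $B_{i+1}$ is at distance at least $\alpha s_i\ge1$ from both ends of $I_i$. Successive left endpoints are thus at least $1$ apart, and so are successive right endpoints. Summing geometric series gives
$$|L_j(\theta)-\mathbf 1_{I_j}(\theta)|\le2\sum_ae^{-|\theta-a|},$$
where $a$ ranges over the finite endpoints of $I_j$.

By (L2), the slopes of $\ln\pi$ at each such $a$ are at most $1/(\alpha K)\le1/2$ in absolute value. So $\pi(\theta)\le\pi(a)e^{|\theta-a|/2}$ for all $\theta$. By (L1), $\pi(a)/\pi(I_j)\le(C/s_j)e^{-c|a-\bar m_j|/s_j}$. Consequently
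$$\int\{1+(\theta-\bar m_j)^2/s_j^2\}\,|L_j-\mathbf 1_{I_j}|\,\pi\,d\theta\le C\pi(I_j)/s_j.$$
Normalizing proves (A) at step $j$. In particular, $v_j\le2s_j^2$.

Now assume (A) at a step $j<\nu$. We have $|G(\theta-b)-\mathbf 1\{\theta>b\}|\le e^{-|\theta-b|}$. So (A) and (L1) show that $\bar\pi_j(\theta>b')$ and $\pi_j(\theta>b')$ both equal $p+O(1/s_j)$ whenever $|b'-b|\le1$. By Lemma 2(c), both lie in $[\alpha,1-\alpha]$. The same bounds show that the posterior means after a wrong and a correct response are $m^{(0)}=m^-+O(1)$ and $m^{(1)}=m^++O(1)$.

Because $b$ is myopic, it minimizes
$$b'\mapsto E_{\pi_j}\big[(\theta-m^{(1)})^2G(\theta-b')+(\theta-m^{(0)})^2G(b'-\theta)\big].$$
Indeed, this function dominates the one-step Bayes risk and equals it at $b$. Setting its derivative to zero gives
$$\frac{m^{(0)}+m^{(1)}}2-b=\frac{\int(\theta-b)G'(\theta-b)\pi_j\,d\theta}{\int G'(\theta-b)\pi_j\,d\theta}.$$
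The right side is $O(1)$, since $\pi_j\ge\alpha\|\pi_j\|_\infty$ on $[b-1,b+1]$ by (L2). This proves (B) and closes the induction.

*Step 2: an initial run of equal responses.* Suppose the first $r$ responses are correct, where $1\le r\le\nu$. Wrong responses are symmetric. Put $Q_r=\pi(I_r)$ and $z_r=\bar m_r-B_r$. By (L1), $z_r\ge s_r/4$. By (B) and Chebyshev's inequality, $z_r\le Cs_{r-1}\le Cs_r$. We claim that if $r<\nu$ and the next response is also correct, then
$$Q_{r+1}z_{r+1}^2\le e^{-3/2}Q_rz_r^2.\tag{11}$$

Translate so that $B_r=0$, and write $b=B_{r+1}$ and $q=Q_{r+1}/Q_r=e^{-\lambda}$. If $\lambda\ge3/2$, then (11) follows from $z_{r+1}\le z_r$, which is (L3).

Suppose $\lambda<3/2$. By (L3), $\bar\pi_r(\theta>x)\ge e^{-\lambda x/b}$ on $[0,b]$. Since $(1-q)m^-=\int_0^b\{\bar\pi_r(\theta>x)-q\}\,dx$,
$$\frac{m^-}b\ge\frac1\lambda-\frac1{e^\lambda-1}\ge\frac12-\frac\lambda{12}\ge\frac38.$$
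So $m^-\ge\frac35(b-m^-)$. We have $m^+-b=z_{r+1}$, and (B) gives $b-m^-=z_{r+1}+O(1)$. Hence
$$z_r=m^-+q(m^+-m^-)\ge\big(\tfrac35+2q\big)z_{r+1}-C\ge\sqrt{24q/5}\;z_{r+1}-C.$$
Thus $qz_{r+1}^2\le\frac5{24}(z_r+C)^2$. As $5/24<e^{-3/2}$ and $z_r\ge K/4$, this proves (11) for large $K$. Iterating gives
$$Q_rs_r^2\le C\sigma^2e^{-3r/2}.\tag{12}$$

*Step 3: after the first reversal.* Suppose the first $r\ge1$ responses are correct, $r<\nu$, and the next is wrong. Then $I_{r+1}=(B_r,B_{r+1})$ has length at most $z_r/\alpha\le Cs_r$, by Markov's inequality. By (B) and (L2), the slopes of $\ln\pi$ at both ends are $O(1/s_r)$. By concavity, $\ln\pi$ is $(C/s_r)$-Lipschitz on this interval.

For $r<j<\nu$, the means $m^\pm$ are therefore within $C|I_j|^2/s_r$ of the midpoints of their pieces. By (B), $B_{j+1}$ is within $C(1+|I_j|^2/s_r)$ of the midpoint of $I_j$. Hence
$$|I_{j+1}|\le\tfrac12|I_j|\,\big(1+C/|I_j|+C|I_j|/s_r\big).$$
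Also $|I_{j+1}|\le(1-c)|I_j|$, because both pieces have mass at least $\alpha$ and $\bar\pi_j\le C/|I_j|$. Since $1\le|I_j|\le Cs_r$ for $r<j<\nu$, both error terms have bounded sums. It follows that
$$s_j\le|I_j|\le C\,2^{r-j}s_r\qquad(r<j\le\nu).\tag{13}$$

*Step 4: summation.* For $J\ge1$, group the histories with $J\le\nu$ by the direction and length $r\le J$ of their initial run. By (A), (12) and (13),
$$E[v_J;\,J\le\nu]\le C\sigma^24^{-J}\sum_{r\ge1}(4e^{-3/2})^r\le C\sigma^24^{-J},$$
because $4e^{-3/2}<0.9$. Since $v_j$ is a supermartingale, $E[v_J;\,\nu<J]\le E[v_\nu;\,\nu<J]\le2K^2$. ∎

### A.5 The myopic rule under a concentrated prior

**Lemma 5.** *There is an absolute $\sigma_*\in(0,1)$ such that, if $\sigma\le\sigma_*$, then for all $n\ge0$,*
$$R^{my}_n\le F(t_n)+C/(n+N)^2.$$

*Proof.* Here $k=0$ and $N=\sigma^{-2}$.

*Step 1: moments.* Let $Z_j=E[\,|\theta-m_0|\mid\mathcal F_j]$. By Lemma 2(c) and (L1), $|B_{j+1}-m_0|\le CZ_j$. We have $1/G'(u)\le4e^{|u|}$. So for small $\sigma_*$, the Jensen and Cauchy–Schwarz inequalities give
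$$E\,G'(\theta-B_{j+1})^{-5}\le C\,Ee^{C|\theta-m_0|}\le C.\tag{14}$$
By (5) and the convexity of $x^{-5}$, it follows that $EV_{j,t}^5\le C(j+t)^{-5}$. Also $EV_{j,t}^5\le E(\theta-m_0)^{10}\le CN^{-5}$. Since $E[T_{j+1}^4\mid\mathcal F_j]\le Cv_j^2$, we obtain
$$\|V_{j,t}\|_5\le\frac C{j+t+N},\qquad\|T_{j+1}^2\|_2\le\frac C{j+N},\qquad\sum_jEv_j^2\le C.\tag{15}$$

*Step 2: the information collected.* We show that $H_n\ge t_n-C$. Let $\mathcal I$ be the mutual information between $\theta$ and the first $n$ responses.

Given $\mathcal F_j$, the next response carries information $E\varphi(T_{j+1})-\varphi(ET_{j+1})$, where
$$\varphi(y)=\tfrac12\{(1+y)\ln(1+y)+(1-y)\ln(1-y)\}=y^2/2+O(y^4).$$
Put $d_j=B_{j+1}-m_j$. As $d_j^2\le Cv_j$ and $T(u)=u/2+O(|u|^3)$, this information is $v_j/8+O(v_j^2)$. The chain rule, (15) and the entropy estimate in (L1) give two expressions for $\mathcal I$:
$$2\mathcal I=\tfrac14\sum_{j<n}Ev_j+O(1)=E\ln(\sigma^2/v_n)+O(1).\tag{16}$$

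To bound $\mathcal I$, round $\theta$ to a grid of mesh $(n+N)^{-1/2}\le\sigma$. The rounded value has entropy at most $\frac12\ln(1+n/N)+C$. For $\theta,\theta'$ in the same cell, the Kullback–Leibler divergence between the laws of the responses is at most $n(\theta-\theta')^2/8\le1/8$. Hence
$$2\mathcal I\le\ln(1+n/N)+C.\tag{17}$$

Next we claim that
$$E[\ln(v_j/v_{j+1})\mid\mathcal F_j]\ge v_j/4+c\,d_j^2-Cv_j^2.\tag{18}$$
If $v_j>v_*$, the left side is nonnegative by Jensen's inequality, and the right side is negative for large $C$.

If $v_j\le v_*$, condition on $\mathcal F_j$ and put $y=v_{j+1}/v_j$. Then $y\le1/(2\alpha)$, so $-\ln y\ge(1-y)+c(1-y)^2$. By Lemma 2(a), $E(1-y)=v_j/4+O(v_j^2)$. A correct response has probability at least $2\alpha$ and reweights $\pi_j$ by $1+T_{j+1}$. In that case, with $x=\theta-m_j$,
$$v_{j+1}=v_j+\frac{\operatorname{Cov}(x^2,T_{j+1})}{1+ET_{j+1}}-\Big(\frac{E[xT_{j+1}]}{1+ET_{j+1}}\Big)^2=v_j+\tfrac12Ex^3+O(v_j^2).$$
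By Lemma 2(c), this means $y-1=d_j/2+O(v_j)$. This proves (18).

Summing (18) and comparing with (16) gives $\sum_{j<n}Ed_j^2\le C$. Using $T(u)^2\le u^2/4$, (16) and (17), we conclude that
$$n-4H_n=\sum_{j<n}ET_{j+1}^2\le\tfrac14\sum_{j<n}E(v_j+d_j^2)\le\ln(1+n/N)+C.$$

*Step 3: replacement.* Put $\bar n=n+N$ and $h_j=EG'(\theta-B_{j+1})$. By (14), $c\le h_j\le1/4$. Let $u_j=\sum_{l=j}^{n-1}h_l$, so that $u_0=H_n$ and $u_n=0$.

Fix $j<n$, and write $t=u_{j+1}$, $V=V_{j,t}$ and $\eta=(j+N)/\bar n$. By (15), $\|V\|_5\le C/\bar n$. Thus (9) gives
$$M(j+1,u_{j+1})-M(j,u_j)\le\tfrac14\operatorname{Cov}(V^2,T_{j+1}^2)+C\bar n^{-3}\eta^{-1/2}.\tag{19}$$

We claim that $\operatorname{Var}(V^2)\le C\bar n^{-4}\sqrt\eta$. For $\eta\ge1/4$ this follows from the moment bound. For $\eta<1/4$ we have $t\ge c\bar n$ and $w=tV\le1$. Then (7) with $u=t+j/4$ gives $E(1-w)\le C\sqrt\eta$, and $\operatorname{Var}(w^2)\le E(1-w^2)^2\le2E(1-w)$ proves the claim.

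By Cauchy–Schwarz and (15), the right side of (19) is at most $C\bar n^{-3}\eta^{-3/4}$. Summing over $j<n$ gives
$$R^{my}_n\le F(H_n)+C/\bar n^2.$$
Both $F(H_n)$ and $F(t_n)$ are $O(1/\bar n)$. So $H_n\ge t_n-C$ and (2) imply $F(H_n)\le F(t_n)+C/\bar n^2$. ∎

### A.6 Proof of Theorem 1

(i) An estimator based on $J$ responses takes at most $2^J$ values, and $\pi\le1/\sigma$. Its error therefore exceeds $\sigma2^{-J}/4$ with probability at least $1/2$, which gives the lower bound. The upper bound is trivial if $k=0$. Otherwise it follows from Lemma 4, because $\sigma^24^{-J}\ge1/4$ for $J\le k$.

(ii) The last inequality is Lemma 3. Since $F(t_n)\ge c/(n+N)$, the first follows once we show that
$$R^{my}_{k+n}\le F(t_n)+C/(n+N)^2.\tag{20}$$
By Lemma 5 we may assume $\sigma>\sigma_*$, so that $N\le C$. Lemma 4 gives $R^{my}_k\le C$, so we may also assume that $n$ exceeds a large absolute constant.

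Let $\tau$ be the first $j$ with $v_j\le\sigma_*^2$. On $\{\tau>j\}$, Lemma 2(c) gives $E[v_{j+1}\mid\mathcal F_j]\le(1-c)v_j$. Hence
$$\sigma_*^2\,P(\tau>k+i)\le E[v_{k+i};\,\tau>k+i]\le C(1-c)^i.$$
Thus $\xi=\max(\tau-k,0)$ satisfies $E\xi\le C$, and the event $\{\xi>n/2\}$ contributes at most $Ce^{-cn}$ to $R^{my}_{k+n}$.

On $\{\xi\le n/2\}$, at least $n-\xi$ items remain after time $\tau$. Apply Lemma 5 to the prior $\pi_\tau$. Since $|F_{\pi_\tau}'(t)|\le t^{-2}$ by (5), the conditional risk is at most
$$F_{\pi_\tau}(t_n-\xi/4-C)+C/n^2\le F_{\pi_\tau}(t_n)+C(1+\xi)/n^2.$$
Finally, $E[F_{\pi_\tau}(t_n);\,\xi\le n/2]\le F(t_n)$, because observing responses in addition to $Y_{t_n}$ cannot increase the Bayes risk. Taking expectations proves (20). ∎
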